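# Fixed Point Approximation without Basis Functions: The Simulation Cost of Weakly Controlled Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Temporal–difference learning and the fixed point Kalman filter converge when the Bellman operator is a Euclidean contraction, but their accuracy is limited by the chosen basis functions. We study the cost of dispensing with basis functions. Consider a finite dynamic program with action set $A$, effective horizon $H$, and optimal costs in $[0,1]$. Suppose that each action, and a reference Markov chain, can be simulated from any visited state. Let $L\ge1$ bound the variance of each action's likelihood ratio to the reference chain, divided by its termination probability. For pointwise Euclidean contractions one can take $L=2$.

We show that the fixed point can be estimated at a given state, with root mean square error $\epsilon$, at expected cost $(2/\epsilon)^{O(L\log(2L)\log(2L|A|H))}$, whatever the number of states. We also show that cost $(1/\epsilon)^{\Omega(L\log H/\log(2L))}$ is necessary, with two actions, when $H$ is large, $\epsilon$ is small, and $L\le H^{1/6}$. For fixed $L$ and fixed $|A|\ge2$, the optimal exponent is therefore of order $\log H$, whereas for unrestricted problems it is at least of order $H$. The lower bound also rules out a fully polynomial simulation scheme for an investment problem with one risky asset.

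**Key Words:** Dynamic programming, Euclidean contraction, multilevel Monte Carlo, optimal stopping, sample complexity, temporal–difference learning.

# 1 Introduction

This paper concerns the following question:

> Given a simulator for a dynamic program and one state $x$, how much work is needed to approximate the optimal cost $J^*(x)$?

We seek bounds that do not depend on the number of states, and we assume no smoothness and no knowledge of good basis functions.

The question is suggested by the work of Choi and Van Roy [7]. Their fixed point Kalman filter converges when the operator is a contraction in a suitably weighted Euclidean norm. Its limit, however, is only as good as the basis functions, and in their option pricing study they could not tell how far the resulting policy was from optimal. We show that the pointwise form of their contraction hypothesis makes the fixed point itself computable at quasi–polynomial cost, and that polynomial cost is impossible in general.

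## 1.1 Bellman Operators and Simulation

Let $S$ and $A$ be finite. Each action $a$ has a cost $g_a:S\mapsto[0,1]$ and a substochastic transition matrix $P_a$. Missing probability represents termination, or equivalently discounting. Write
$$\theta_a=P_a1,\qquad \kappa_a=1-\theta_a,\qquad FJ=\min_{a\in A}(g_a+P_aJ).$$
Products, minima, and inequalities of functions are pointwise.

**Assumption 1** *There is a known $H\ge1$ with $\kappa_a\ge1/H$ for all $a$. The fixed point $J^*$ of $F$ satisfies $J^*\le1$.*

The first condition makes $F$ a monotone maximum–norm contraction. Hence $J\le FJ$ implies $J\le J^*$, and $J\ge FJ$ implies $J\ge J^*$. The second condition sets the unit in which error is measured.

We are also given a stochastic matrix $P$, called the reference chain. At the initial state, or at any state generated so far, an algorithm may read $g_a(x)$, simulate a step of $P_a$, or simulate a step of $P$. Each such call has unit cost, as does each elementary operation on real numbers.

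## 1.2 Euclidean Contractions and Control Strength

Our second assumption limits how far an action can move the dynamics away from the reference chain.

**Assumption 2** *There are weights $w_a\ge0$ with $P_a(x,y)=w_a(x,y)P(x,y)$, and a known $L\ge1$, such that for all $x$ and $a$,*
$$\sum_yP(x,y)\big(w_a(x,y)-\theta_a(x)\big)^2\le L\kappa_a(x).$$

We call $L$ the control strength. The algorithm need not know the weights.

We say that the matrices $P_a$ are *Euclidean* if
$$\sum_yP(x,y)w_a(x,y)^2\le1\qquad\text{for all }x,a. \tag{1}$$
Since $1-\theta_a^2\le2\kappa_a$, Euclidean matrices satisfy Assumption 2 with $L=2$. If the left side of (1) is at most $\alpha^2<1$, the Cauchy–Schwarz inequality gives the *pointwise Euclidean contraction*
$$(FJ-FJ')^2\le\alpha^2P\big((J-J')^2\big).$$
Averaging over the invariant distribution of $P$ yields the hypothesis of [7].

The averaged inequality alone would not suffice for our purpose. Deterministic search in a binary tree is a contraction for weights proportional to $4^{\rm depth}$, yet finding one hidden leaf takes time exponential in the depth.

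**Example 1 Optimal Stopping.** *Consider stopping the chain $P$ with payoff $G:S\mapsto[0,1]$ and discount factor $\beta$, as in [15]. Let stopping have cost $1-G$ and transition matrix zero. Let continuing have cost $1-\beta$ and matrix $\beta P$. Then $1-J^*$ is the optimal payoff. The assumptions hold with $H=1/(1-\beta)$ and $L=1$.*

**Example 2 Drift Control.** *Let a system with time step $h$ be driven by $d$ independent fair signs per period. Action $a$ gives the signs the mean vector $\sqrt h\,b(x,a)$, where $\|b(x,a)\|_2\le\bar b$ and $\bar b^2h\le1$. Let the discount factor be $1-rh\in(0,1)$. The variance in Assumption 2 is at most $e^{\bar b^2h}-1\le2\bar b^2h$, so we may take*
$$H=1/(rh),\qquad L=\max(1,2\bar b^2/r).$$
*Thus $L$ depends on neither the dimension nor the time step. The costs and drifts may depend on the state in any way, and a stopping action may be added.*

Every problem with a constant discount factor satisfies Assumption 2 with $L=|A|H$, if $P$ is the chain obtained by choosing actions uniformly. Our interest is in problems, like the two examples, in which $L$ is much smaller than $H$.

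## 1.3 Sampling Methods

Sparse sampling [13] has cost independent of $|S|$. For unrestricted problems, any such method needs $(1/\epsilon)^{\Omega(H)}$ calls [13]; see [17] for a recent study of the dependence on horizon and dimension. Bounds polynomial in $1/\epsilon$ are known for entropy–regularized problems [11] and for certain Bellman equations [1], but they do not remove the exponential dependence on the horizon. Multilevel Picard methods treat gradient–dependent equations related to Example 2 [12]. They require Lipschitz dependence on the state, which we do not assume.

The closest result is that of Goldberg and Chen [10]. For optimal stopping over $T$ periods, they obtain cost $\exp(O(\epsilon^{-2}))T^{O(1/\epsilon)}$. For convex multistage problems, the methods of [5, 16] attain total error $\epsilon T$ at a cost per decision that is exponential in a power of $1/\epsilon$.

## 1.4 Pathwise Recursions

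Our algorithm solves a scalar recursion backward along a simulated trajectory, with a correction supplied by the current approximation. Such recursions originate in martingale duality [14]. They were extended to backward stochastic differential equations in [3], and iterating them was proposed by Chen and Glasserman [6] and by Bender, Gärtner, and Schweizer [2].

The new ingredient is an inequality. Under (1), the expected output of the recursion points toward the solution in an inner product defined by quadratic variation. This parallels the drift inequality behind the convergence of temporal–difference learning. Small steps and averaging, as for monotone operators [4], then halve the error in a number of iterations that does not depend on $H$.

## 1.5 Contributions and Organization of the Paper

Under Assumptions 1 and 2, we establish:

1. An upper bound of $(2/\epsilon)^{O(L\log(2L)\log(2L|A|H))}$ on the expected cost (Theorem 2).
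2. A lower bound of $(1/\epsilon)^{\Omega(L\log H/\log(2L))}$ for two actions, large $H$, small $\epsilon$, and $L\le H^{1/6}$ (Theorem 3). For $L=1$, the hard instances are Euclidean contractions.

In the range of the second result, the two exponents differ by a factor $O(\log^2(2L))$. The constant in the upper bound is enormous, so the algorithm is not practical as it stands. The lower bound uses actions that change the dynamics, and we do not claim that it holds for optimal stopping.

Section 2 proves the upper bound, with the main step deferred to the appendix. Section 3 proves the lower bound and applies it to an investment problem. Section 4 concludes. Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

# 2 An Upper Bound

We define a sequence of functions that approach $J^*$, and show that each can be evaluated at a single state by simulation. None of these functions is ever stored.

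## 2.1 A General Halving Theorem

For $K\ge1$, call a function $u$ *$K$–estimable* if there is a procedure with the following property. Given $x$ and $\delta\in(0,1]$, it estimates $u(x)$ with root mean square error at most $\delta$, at expected cost at most $K\delta^{-3}$.

Three operations preserve this property. It is essential that they leave the exponent 3 unchanged.

**Lemma 1** *Let $\Lambda\ge2$. Let $z=(z_1,\ldots,z_d)$, with $d\le\Lambda$, consist of $K$–estimable functions taking values in a known box $Z\subseteq[-\Lambda,\Lambda]^d$. The following functions are $\Lambda^CK$–estimable.*

*(a) $\varphi(z)$, where $\varphi$ is $\Lambda$–Lipschitz in each argument on $Z$ and costs at most $\Lambda$ to evaluate.*

*(b) $Pz_1$ and $P_az_1$.*

*(c) $x\mapsto E[Y_0|x_0=x]$, where $x_t$ follows $P$ and $Y_t\in I$ solves*
$$Y_t=\varphi(Y_{t+1},z(x_t)).$$
*Here $I\subseteq[-\Lambda,\Lambda]$ is an interval containing zero. The map $\varphi:I\times Z\mapsto I$ is $(1-1/\Lambda)$–Lipschitz in its first argument, is $\Lambda$–Lipschitz in each other argument, and costs at most $\Lambda$ to evaluate.*

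**Proof:** We project all estimates of $z$ onto $Z$, which cannot increase their errors. For (a), estimate each argument with error $\delta/\Lambda^2$.

For (b) and (c), we use multilevel Monte Carlo [9]. Let $|Y|\le\Lambda$ be a function of a simulated trajectory. Suppose that from this trajectory we can compute $Y^{(i)}$, with $E(Y^{(i)}-Y)^2\le4^{-i}$, at expected cost $K'8^i$. Put $Y^{(-1)}=0$ and $j=\lceil\log_2(2/\delta)\rceil$. For each $i=0,\ldots,j$, average $\lceil27\Lambda^2\rceil6^{j-i}$ independent copies of $Y^{(i)}-Y^{(i-1)}$, and add the averages.

The $i$th difference has second moment at most $9\Lambda^24^{-i}$. The sum therefore has variance at most $4^{-j}$, and its bias is at most $2^{-j}$. Its expected cost is at most
$$C\Lambda^2K'\sum_{i\le j}6^{j-i}8^i\le C\Lambda^2K'\delta^{-3}.$$
Taking $Y$ to be $z_1$ at the next state, or zero on termination, proves (b).

For (c), it remains to approximate $Y_0$ on a given trajectory with error $\delta$. Put $\alpha=1-1/\Lambda$ and $\delta_t=\alpha^{-t/2}\delta/(3\Lambda^3)$. Let $n$ be the first index with $\delta_n>1$. For $t<n$, estimate each coordinate of $z(x_t)$ with error $\delta_t$. Run the recursion backward from the value zero at time $n$. The root mean square error is at most
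$$\sum_{t<n}\alpha^t\Lambda^2\delta_t+\Lambda\alpha^n\le(2\Lambda^3+\Lambda)\delta_0\le\delta.$$
The expected cost is at most $C\Lambda K\sum_t\delta_t^{-3}\le\Lambda^CK\delta^{-3}$. **qed**

Call $e$ a *certificate* if $0\le e\le Fe$. A certificate satisfies $e\le J^*$, and its *gap* is $\max_x(J^*-e)(x)$. The zero function is a certificate with gap at most one.

**Theorem 1** *Let Assumption 1 hold, and let the matrices $P_a$ be Euclidean. A certificate with gap at most $1/2$ can be obtained from the costs $g_a$ and constant functions by at most $C$ successive rounds of the operations in Lemma 1, with $\Lambda=(2|A|H)^C$.*

Within a round, operations are applied only to functions from earlier rounds. The proof is given in the appendix.

## 2.2 The Cost of Approximating the Fixed Point

We now state the upper bound.

**Theorem 2** *Let Assumptions 1 and 2 hold. There is an algorithm that, given $x\in S$ and $\epsilon\in(0,1]$, estimates $J^*(x)$ with root mean square error at most $\epsilon$, at expected cost at most*
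$$(2/\epsilon)^{\,CL\log(2L)\log(2L|A|H)}.$$

Put $N=2L|A|H$, and define the damped matrices
$$\tilde P_a(x,y)=\frac{P_a(x,y)}{1+L\kappa_a(x)}.$$
They are Euclidean, since their weights have second moment at most $(\theta_a^2+L\kappa_a)/(1+L\kappa_a)^2\le1$. We need not simulate them. The function $\tilde P_ah$ is obtained from $P_ah$ and $P_a1$ by operation (a).

Fix the transition matrices. A *rule with ratio $r$ and overhead $\Gamma\ge1$* takes any $K$–estimable costs in $[0,1]$, whose fixed point is at most one, and produces a $\Gamma K$–estimable certificate with gap at most $r$. Such a rule can be repeated.

**Lemma 2** *For either $P_a$ or $\tilde P_a$, a rule with ratio $r\in(0,1)$ and overhead $\Gamma$ yields, for each $j\ge1$, a rule with ratio $r^j$ and overhead $(N^C\Gamma)^j$.*

**Proof:** We write $P_a$ in both cases. Let $e$ be a certificate with gap at most $\tau\in(0,1]$, and suppose that $e$ and the costs are $K$–estimable. Define
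$$g_a'=\min\Big(1,\frac{g_a+P_ae-e}{\tau}\Big)\in[0,1].$$
The function $W=(J^*-e)/\tau$ takes values in $[0,1]$ and solves Bellman's equation for these costs without the truncation at one. A minimizing action has cost at most $W\le1$, and a truncated action still contributes at least one. Hence $W$ also solves the equation for the costs $g_a'$.

Let $e'$ be the certificate that the rule produces for $g'$. From $e'\le g_a'+P_ae'$ we get
$$e+\tau e'\le g_a+P_a(e+\tau e').$$
So $e+\tau e'$ is a certificate for the original costs, with gap at most $r\tau$.

By Lemma 1, $g_a+P_ae-e$ is $N^CK$–estimable. Thus $g'_a$ is $N^CK\tau^{-3}$–estimable, and $e'$ is $N^C\Gamma K\tau^{-3}$–estimable. To estimate $\tau e'$ with error $\delta/2$, return zero if $\tau\le\delta/2$. Otherwise, estimate $e'$ with error $\delta/(2\tau)$. The powers of $\tau$ cancel, so $e+\tau e'$ is $N^C\Gamma K$–estimable. The lemma follows by induction, starting from $e=0$ and $\tau=1$. **qed**

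The next lemma shows that solving the damped problem removes a definite fraction of the gap.

**Lemma 3** *Let $\tilde J$ be the fixed point for costs $g_a$ and matrices $\tilde P_a$. Then*
$$J^*-\frac L{1+L}\le\tilde J\le J^*.$$
*Every certificate for the damped problem is a certificate for the original problem.*

**Proof:** For $h\ge0$ we have $\tilde P_ah\le P_ah$. This gives the upper bound and the last assertion.

Let $f=J^*-L/(1+L)$, so that $f\le1/(1+L)$. Since $1-(1+L\kappa_a)^{-1}\le L\kappa_a$,
$$g_a+\tilde P_af\ \ge\ g_a+P_af-\frac{L\kappa_a}{1+L}\ =\ g_a+P_aJ^*-\frac{L(\theta_a+\kappa_a)}{1+L}\ \ge\ f.$$
Hence $f\le\tilde J$. **qed**

**Proof of Theorem 2:** By Theorem 1 and Lemma 1, the damped matrices admit a rule with ratio $1/2$ and overhead $N^C$. By Lemma 2, they admit one with ratio $1/(2+2L)$ and overhead $N^{C\log(2L)}$. By Lemma 3, this is also a rule for the original matrices, with ratio
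$$\frac L{1+L}+\frac1{2+2L}=1-\frac1{2+2L}.$$

Apply Lemma 2 again, with $j=\lceil(2+2L)\ln(2/\epsilon)\rceil$. The original costs can be read exactly. We therefore obtain a certificate $e$, with gap at most $\epsilon/2$, that is $N^{CL\log(2L)\log(2/\epsilon)}$–estimable. Estimating $e(x)$ with error $\epsilon/2$ completes the proof. **qed**

The construction also gives a policy. Put $\delta=\epsilon/(4|A|H)$, and take a certificate $e$ with gap at most $\delta$. At each visited state, estimate every $g_a+P_ae$ with error $\delta$, and choose the action with the smallest estimate. The expected excess of $g_a+P_aJ^*$ over $J^*$ is at most $4|A|\delta$ per decision, and the expected number of decisions is at most $H$. The policy is therefore $\epsilon$–optimal. Its cost per decision obeys the bound of Theorem 2 with $\delta$ in place of $\epsilon$.

# 3 A Lower Bound

We now show that the factor $\log H$ in the exponent cannot be removed, and that the dependence on $L$ is nearly right.

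**Theorem 3** *There are absolute constants $H_0,\epsilon_0,c>0$ with the following property. Let $H\ge H_0$, $1\le L\le H^{1/6}$, and $0<\epsilon\le\epsilon_0$. There is a family of two–action problems satisfying Assumptions 1 and 2, with a common initial state $x_0$, on which every algorithm that estimates $J^*(x_0)$ with root mean square error at most $\epsilon$ has worst–case expected cost at least*
$$(1/\epsilon)^{\,cL\log H/\log(2L)}.$$
*This holds even if all transition probabilities are known and costs may be read at any state. When $L=1$, each $F$ in the family is a pointwise Euclidean contraction.*

The problems consist of stages. In some stages the controller can steer a hidden random walk, and in others it cannot. The endpoint of the walk influences which kind of stage comes next. To recognize the kind of one stage, an algorithm must recognize the kinds of many of its successors.

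## 3.1 The Instances

Set
$$\nu=\frac1{8L},\qquad\mu^2=18\ln(8L),\qquad n=\Big\lceil\frac{\mu^2H}L\Big\rceil,\qquad\sigma=\frac\mu{\sqrt n},\qquad\beta=1-\frac1H.$$
Fix integers $k,M\ge1$. The states are the words of length at most $kn$ over the alphabet $\{-1,1\}\times\{1,\ldots,M\}$, and $x_0$ is the empty word. We call the first component $\xi$ of a letter its coin. The actions are $a=\pm1$.

At a word of length less than $kn$, costs are zero and $P$ appends a uniformly chosen letter. The weight of action $a$ is $w_a=\beta(1+\sigma a\xi)$. At a word $x$ of length $kn$, both actions terminate with cost $1-b(x)$, where $b(x)\in\{0,1\}$. At these words, let $P(x,\cdot)$ be uniform on $S$, which makes $P$ irreducible and aperiodic.

Since $\sigma^2\le L/H$, both assumptions hold. When $L=1$, the weights have second moment at most $\beta^2(1+1/H)\le1-1/H$, which gives the contraction property.

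Only the terminal bits $b(x)$ are unknown. We generate them at random. Call a word of length $(k-j)n$ a *junction of level $j$*. For $j\ge1$, its *stage* is the tree of its extensions by at most $n$ letters. The *exits* of the stage are its extensions by exactly $n$ letters.

Every junction receives a bit, beginning with a fair bit at $x_0$. Given the bits at level $j$, the stages of that level are generated independently. In the stage of $z$, each edge receives a sign:

1. If $b(z)=0$, the signs are independent and fair.
2. If $b(z)=1$, each non–exit word $x$ draws an independent fair sign $\eta(x)$. An edge leaving $x$ with coin $\xi$ receives the sign $\eta(x)\xi$.

Let $Z(y)$ be the sum of the signs from $z$ to an exit $y$. Given the signs, the exit bits are independent, with $\Pr\{b(y)=1\}=p(Z(y))$. Here $p(\zeta)$ equals $\nu$ for $\zeta\le\mu\sqrt n/3$, equals $1-\nu$ for $\zeta\ge2\mu\sqrt n/3$, and is linear in between. Since $\mu\ge6$, its slope is at most $1/\sqrt n$.

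## 3.2 The Optimal Costs

Put $r=\exp(-73\ln(8L)/L)$.

**Lemma 4** *Let $z$ be a junction of level $j$. Conditioned on $b(z)=b$, the variable $J^*(z)$ converges in mean, as $M\to\infty$, to a constant $v_j^b$. Moreover, $v_j^0-v_j^1\ge r^j$.*

**Proof:** At level zero, $v_0^b=1-b$. Suppose that the claim holds at level $j-1$, and let $d=v_{j-1}^0-v_{j-1}^1$. Define $f_n^b(\zeta)=v_{j-1}^0-d\,p(\zeta)$ and, for $t<n$,
$$f_t^b(\zeta)=\beta\min_{a=\pm1}\Big[\frac{1+b\sigma a}2f_{t+1}^b(\zeta+1)+\frac{1-b\sigma a}2f_{t+1}^b(\zeta-1)\Big].$$

Let $x$ lie at depth $t<n$ in the stage. Condition on the signs leading to $x$, and let $\zeta$ be their sum. We show by backward induction that $J^*(x)\to f_t^b(\zeta)$.

Bellman's equation at $x$ involves two averages, each over the $M$ children with a given coin $\xi$. The terms of an average lie in $[0,1]$. They are independent and identically distributed, once we also condition on $\eta(x)$ in the case $b=1$. By the induction hypotheses, their mean tends to $f_{t+1}^1(\zeta+\eta(x)\xi)$ if $b=1$, and to the average of $f_{t+1}^0(\zeta\pm1)$ if $b=0$. The variance of each average is at most $1/M$. After relabeling the actions by $\eta(x)$, the convergence follows. Thus $v_j^b=f_0^b(0)$.

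Let $Z_0$ and $Z_1$ be sums of $n$ independent signs with means $0$ and $\sigma$, respectively. Using $a=1$ throughout to bound $f_0^1$, we obtain
$$v_j^0-v_j^1\ge\beta^nd\,\big(E[p(Z_1)]-E[p(Z_0)]\big).$$
By Hoeffding's inequality, each of the events $\{Z_0\ge\mu\sqrt n/3\}$ and $\{Z_1\le2\mu\sqrt n/3\}$ has probability at most $e^{-\mu^2/18}=\nu$. The difference of expectations is therefore at least $1-4\nu\ge e^{-1/L}$. Also, $\beta^n\ge e^{-2n/H}\ge e^{-4\mu^2/L}$. The product of these two bounds is at least $r$. **qed**

## 3.3 The Number of Queries

A few exit bits say little about the bit of their junction.

**Lemma 5** *Fix distinct exits $y_1,\ldots,y_m$ of a junction $z$, and fix values for the first $m-1$ of their bits. Let $p^b$ be the probability that $b(y_m)=1$, given these values and $b(z)=b$. Then*
$$|p^1-p^0|\le6m^2H^{-1/4}.$$

**Proof:** The paths to the exits form a tree with at most $m-1$ branching vertices. Consider the edges of this tree that leave its other vertices. Under either value of $b(z)$, their signs are independent and fair, and are independent of the remaining signs in the tree. Couple the two distributions so that these signs agree.

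Each $Z(y_i)$ then differs by at most $2m$ between the two cases, and each $p(Z(y_i))$ differs by at most $2m/\sqrt n$. Both $p$ and $1-p$ are at least $\nu$. Hence the probabilities of any pattern of at most $m$ of these bits agree to within a factor $\exp(2m^2/(\nu\sqrt n))$.

Each $p^b$ is a ratio of two such probabilities, so $|p^1-p^0|\le4m^2/(\nu\sqrt n)$. Finally, $\sqrt n\ge6\sqrt{H/L}$ and $L^{3/2}\le H^{1/4}$. **qed**

We pass from one level to the next with the coupling used for composed query problems in [8].

**Lemma 6** *For $H\ge H_0$, any $k\ge1$, and sufficiently large $M$, an algorithm with root mean square error at most $r^k/20$ on every instance reads, on average, at least $H^{k/13}/2$ terminal bits.*

**Proof:** By Lemma 4, we can choose $M$ so that $J^*(x_0)$ is at distance less than $r^k/4$ from $v_k^{b(x_0)}$ with probability at least $24/25$. By Markov's inequality, the estimate is within $r^k/4$ of $J^*(x_0)$ with probability at least $24/25$. Comparing the estimate with $(v_k^0+v_k^1)/2$ gives a procedure $\mathcal A_0$ that guesses $b(x_0)$ correctly with probability at least $0.92$.

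We construct procedures $\mathcal A_1,\ldots,\mathcal A_k$ with the same probability of success, where $\mathcal A_j$ reads only bits of level $j$. Let $q_j$ be the expected number of distinct bits that $\mathcal A_j$ reads. Put $\ell=\lceil H^{1/12}\rceil$.

The procedure $\mathcal A_j$ runs $\mathcal A_{j-1}$ and supplies its answers. When a new exit bit of a junction $z$ is requested, it computes $p^0$ and $p^1$ from the earlier answers in that stage. It draws $U$ uniformly from $[0,1]$, and answers one exactly when $U\le p^{b(z)}$. It reads $b(z)$ only if $U$ lies between $p^0$ and $p^1$, since otherwise the answer does not depend on $b(z)$.

The stages are independent given the bits of level $j$. By the chain rule, the simulated answers therefore have the correct joint distribution with $b(x_0)$.

By Lemma 5, each of the first $\ell$ requests in a stage causes a reading with probability at most $6\ell^2H^{-1/4}$. The expected number of stages that receive more than $\ell$ requests is at most $q_{j-1}/\ell$. Consequently, for $H_0$ large,
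$$q_j\le\big(6\ell^2H^{-1/4}+1/\ell\big)q_{j-1}\le25H^{-1/12}q_{j-1}\le H^{-1/13}q_{j-1}.$$

The only bit of level $k$ is $b(x_0)$. Thus $\mathcal A_k$ succeeds with probability at most $q_k+(1-q_k)/2$, which forces $q_k\ge1/2$. It follows that $q_0\ge H^{k/13}/2$. **qed**

**Proof of Theorem 3:** Let $k$ be the largest integer with $r^k\ge20\epsilon$. If $\epsilon_0$ is small enough, then $k\ge1$ and $k\ge cL\log(1/\epsilon)/\log(2L)$. Apply Lemma 6. **qed**

## 3.4 An Investment Problem

An investor observes an exogenous Markov chain $x_t$ and trades one asset, whose returns are $\sigma\xi_t$ for fair signs $\xi_t$ and a constant $\sigma\in(0,1]$. Wealth starts at $Y_0=1$ and follows
$$Y_{t+1}=Y_t+\sigma\xi_{t+1}u_t,\qquad|u_t|\le Y_t.$$
The goal is to maximize $E[b(x_T)\min(Y_T/B,1)]$, where $b(x_T)\in\{0,1\}$ and $B\ge1$. This is a multistage linear stochastic program with a single controlled state variable and payoff in $[0,1]$.

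**Corollary 1** *No algorithm with simulation access estimates the value of every such problem with root mean square error $\epsilon$ at expected cost polynomial in $T$ and $1/\epsilon$.*

**Proof:** Use the instances above with $L=1$, the exogenous chain $P$, and $T=kn$. Let $V=\max E[b(x_T)Y_T]$. The value of this uncapped problem is linear in wealth, and positions $u_t=\pm Y_t$ are optimal. Since $E[Y_T]=1$, we have $J^*(x_0)=\beta^T(1-V)$.

Every policy satisfies $E[Y_T^2]\le(1+\sigma^2)^T\le e^{\mu^2k}$. Replacing $Y_T$ by $\min(Y_T,B)$ therefore changes $V$ by at most $e^{\mu^2k}/B$. Take $B=40e^{\mu^2k}r^{-k}$ and $\epsilon=r^k/(40B)$. An estimate of the investment value with error $\epsilon$ then gives an estimate of $J^*(x_0)$ with error at most $r^k/20$.

Let $k=\lceil\ln H\rceil$. Both $T$ and $1/\epsilon$ are polynomial in $H$, while Lemma 6 requires $H^{\Omega(\log H)}$ queries. **qed**

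# 4 Conclusion

The pointwise Euclidean contraction property does more than stabilize learning with basis functions. For a fixed number of actions, it reduces the worst–case simulation cost of the fixed point from $(1/\epsilon)^{\Omega(H)}$ to $(1/\epsilon)^{\Theta(\log H)}$. The same is true for any fixed control strength, which includes bounded drift control combined with stopping, in any dimension. In principle, one can therefore test a policy produced by the filter of [7] by comparing its simulated cost with an estimate of $J^*$. The lower bound shows that, over this whole class, an estimate at polynomial cost requires additional information.

Three questions remain. The exponents in Theorems 2 and 3 differ by a factor of order $\log^2(2L)$. The constant in Theorem 1 is far too large for computation. Finally, our proof uses the concavity of $F$, and so it does not cover two–player games.

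# A Proof of Theorem 1

Write
$$\mathrm{cov}(f,h)=P(fh)-(Pf)(Ph),\qquad\mathrm{var}(h)=\mathrm{cov}(h,h),\qquad C_ah=P_ah-\theta_aPh.$$
At each state, $C_ah$ is the covariance of $w_a$ and $h$. Condition (1) therefore gives
$$(P_ah)^2\le P(h^2),\qquad(C_ah)^2\le2\kappa_a\mathrm{var}(h). \tag{2}$$

We first add a little termination, at a rate that is small compared with the cost or termination that every action already incurs. Define
$$s=\min_a(g_a+\kappa_a),\qquad\rho=1-s/8.$$
Then $3/4\le\rho\le1-1/(8H)$. Let $\bar J$ solve $\bar J=\min_a(g_a+\rho P_a\bar J)$. Clearly $0\le\bar J\le J^*$. The function $f=(7J^*-1)/8$ satisfies
$$g_a+\rho P_af\ \ge\ \tfrac78(g_a+P_aJ^*)+\tfrac18(g_a+\kappa_a-s)-\tfrac18\ \ge\ f.$$
Hence
$$\bar J\ge f\ge J^*-1/4. \tag{3}$$

Next we define an inner product for each starting state. Let
$$Qh=\rho^2Ph,\qquad Rh=\sum_{t\ge0}Q^t(\rho^2h),$$
$$\langle f,h\rangle_x=(R\,\mathrm{cov}(f,h))(x),\qquad\|h\|_x^2=\langle h,h\rangle_x.$$
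Each form is positive semidefinite. Since $\sum_tQ^t(1-\rho^2)=1$ and $\rho^2s\le8(1-\rho^2)$, we have
$$Rs\le8. \tag{4}$$

Given a function $u$ and a trajectory $x_0,x_1,\ldots$ of $P$, let $X_t$ be the bounded solution of
$$X_t=\min_a\Big\{g_a(x_t)+\rho(x_t)\big[(P_au)(x_t)+\theta_a(x_t)X_{t+1}\big]\Big\}-u(x_t). \tag{5}$$
It exists and is unique because the right side is a contraction in $X_{t+1}$. With a single action, $X_0$ is a discounted sum of temporal differences. Define
$$(\Delta u)(x)=E[X_0|x_0=x].$$
The expectation of a minimum is at most the expectation of each term. So $u'=u+\Delta u$ satisfies, for every $a$,
$$u'\ \le\ g_a+\rho(\theta_aPu'+C_au)\ =\ g_a+\rho(P_au'-C_a\Delta u). \tag{6}$$

We need two lemmas, which are proved in the subsections below. The first says that $\Delta u$ points toward $\bar J$.

**Lemma 7** *For every $u$ and $x$,*
$$(u+\Delta u-\bar J)^2(x)\le-2\langle\Delta u,u-\bar J\rangle_x.$$

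The second bounds the initial distance and the length of a step, uniformly in $H$. Put $B_0=4\cdot10^4$.

**Lemma 8** *We have $\|\bar J\|_x\le20$ for all $x$. If $\|u-\bar J\|_x\le21$ for all $x$, then $\|\Delta u\|_x\le B_0$ and $|u+\Delta u|(x)\le B_0$ for all $x$.*

Let $\lambda=1/20$. Choose an absolute integer $m$ with $401B_0/\sqrt m\le\lambda^2$, and let $\gamma=1/(B_0\sqrt m)$. Iterate
$$u_0=0,\qquad u_{i+1}=u_i+\gamma\Delta u_i,\qquad i=0,\ldots,m-1.$$
Write $u_i'=u_i+\Delta u_i$. As long as $\|u_i-\bar J\|_x\le21$ for all $x$, the lemmas give
$$\|u_{i+1}-\bar J\|_x^2\le\|u_i-\bar J\|_x^2-\gamma(u_i'-\bar J)^2(x)+1/m.$$
By induction, $\|u_i-\bar J\|_x^2\le400+i/m<21^2$ for every $i\le m$. Summing the inequalities gives $\gamma\sum_{i<m}(u_i'-\bar J)^2\le401$.

Form the averages
$$\bar u=\frac1m\sum_{i<m}u_i',\qquad\bar d=\frac1m\sum_{i<m}\Delta u_i=\frac{u_m}{\gamma m}.$$
By Jensen's inequality, the bound $\|u_m\|_x\le41$, and the choice of $m$,
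$$|\bar u-\bar J|\le\lambda,\qquad\|\bar d\|_x\le\lambda\quad\text{for all }x. \tag{7}$$
Averaging (6) gives
$$\bar u\le g_a+\rho P_a\bar u+\rho|C_a\bar d|. \tag{8}$$

It remains to remove the last term of (8). Put
$$v=\mathrm{var}(\bar d),\qquad z=\sqrt{\lambda^2+Rv},\qquad h=\lambda+2z.$$
By (7), $z\le\sqrt2\lambda$ and $h\le4\lambda$. Since $Rv=\rho^2(v+PRv)$, the first part of (2) gives
$$(\rho P_az)^2\le\rho^2P(z^2)\le z^2-\rho^2v.$$
Therefore $\rho P_az\le z-\rho^2v/(2z)\le z-\rho^2v/(4\lambda)$. The second part of (2) gives
$$\rho|C_a\bar d|\le\rho\sqrt{2\kappa_av}\le\lambda\kappa_a+\rho^2v/(2\lambda).$$
Combining these bounds with $\rho P_a\lambda\le\lambda(1-\kappa_a)$, we obtain
$$\rho P_ah+\rho|C_a\bar d|\le h.$$
Together with (8), this yields $\bar u-h\le g_a+\rho P_a(\bar u-h)$.

Let $e=\max(0,\bar u-h)$. Since $g_a\ge0$, $e\ge0$, and $\rho\le1$, it follows that $e\le g_a+P_ae$ for every $a$. So $e$ is a certificate. By (3) and (7),
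$$e\ge J^*-1/4-5\lambda=J^*-1/2.$$

Finally, we count operations. Each $u_{i+1}$ is a convex combination of $u_i$ and $u_i'$, so $|u_i|\le B_0$ and $|\bar d|\le2B_0$. The function $\Delta u_i$ is obtained by operation (c), applied to (5) with inputs $g_a$, $\rho$, $\theta_a$, $P_au_i$, and $u_i$. The function $Rv$ is obtained by operation (c), applied to $Y_t=\rho(x_t)^2(v(x_t)+Y_{t+1})$.

When the input $\rho$ is restricted to $[0,1-1/(8H)]$ and $\theta_a$ to $[0,1]$, both recursions contract by a factor $1-1/(8H)$ and preserve an interval $[-CH,CH]$. All other steps are operations (a) and (b) on functions bounded by absolute constants. In particular, the square root is Lipschitz because its argument is at least $\lambda^2$. There are $O(m)$ rounds in all, and $\Lambda=(2|A|H)^C$ suffices. This proves Theorem 1, given Lemmas 7 and 8.

## A.1 Proof of Lemma 7

Let $f=u-\bar J$, $d_t=X_t+f(x_t)$, and $D(x)=E[d_0^2|x_0=x]$. Fix $x_0=x$, and subtract the equation for $\bar J$ from (5). This gives
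$$|d_0|\le\rho(x)\max_a\big|(P_af)(x)+\theta_a(x)X_1\big|.$$
Apply the first part of (2) to the function $f+X_1$, treating $X_1$ as a constant:
$$d_0^2\le\rho(x)^2\Big[\big(X_1+(Pf)(x)\big)^2+\mathrm{var}(f)(x)\Big].$$

Now $X_1+(Pf)(x)=d_1-\big(f(x_1)-(Pf)(x)\big)$. By the Markov property, $E[d_1|x_0,x_1]=(f+\Delta u)(x_1)$. Taking expectations therefore yields
$$D\le\rho^2\big[PD-2\,\mathrm{cov}(f+\Delta u,f)+2\,\mathrm{var}(f)\big]=QD-2\rho^2\mathrm{cov}(\Delta u,f).$$
Since $Q^tD\to0$, iterating gives $D(x)\le-2\langle\Delta u,f\rangle_x$. Jensen's inequality gives $(f+\Delta u)^2\le D$, which completes the proof. **qed**

## A.2 Proof of Lemma 8

We begin with a bound on the quadratic variation of any bounded function that satisfies an inequality like (6).

**Lemma 9** *Let $B\ge1$ and $|f|\le B$. If $f\le g_a+\rho(\theta_aPf+C_au)$ for every $a$, then*
$$\|f\|_x^2\le68B^2+16B\|u\|_x.$$

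**Proof:** At each state, use an action with $g_a+\kappa_a=s$. Since $1-\rho\theta_a\le s/8+\kappa_a$, the hypothesis and (2) give
$$f-Pf\le2Bs+\sqrt{2s\,\mathrm{var}(u)}.$$
Let $h=f+B$, so that $0\le h\le2B$. Then
$$\begin{aligned}\mathrm{var}(f)&=P(h^2)-h^2+(h+Ph)(f-Pf)\\&\le P(h^2)-h^2+8B^2s+4B\sqrt{2s\,\mathrm{var}(u)}.\end{aligned}$$

We apply $R$ to each part. By telescoping,
$$R\big(P(h^2)-h^2\big)=-h^2+\sum_{t\ge0}Q^t\big((1-\rho^2)h^2\big)\le4B^2.$$
By (4), the next term contributes at most $64B^2$. By the Cauchy–Schwarz inequality and (4),
$$\big(R\sqrt{2s\,\mathrm{var}(u)}\big)(x)\le4\|u\|_x.$$
Adding the three contributions proves the lemma. **qed**

Lemma 9 applies with $f=u=\bar J$ and $B=1$. It gives $\|\bar J\|_x^2\le68+16\|\bar J\|_x$, and hence $\|\bar J\|_x\le20$.

Now suppose that $\|u-\bar J\|_x\le21$ for all $x$, so that $\|u\|_x\le41$. Let $\omega=\max_x\|\Delta u\|_x$, which is finite. By Lemma 7,
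$$|u+\Delta u|\le B:=1+\sqrt{42\omega}.$$
By (6) and Lemma 9,
$$\|u+\Delta u\|_x^2\le68B^2+656B\le(27B)^2.$$
Hence $\omega\le41+27B\le68+175\sqrt\omega$, which forces $\sqrt\omega\le176$. Both $\omega$ and $B$ are therefore at most $B_0$. **qed**
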